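\documentclass{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem*{rmk}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tO}{\widetilde{O}}

\title{Reinforcement Learning in Factored MDPs with Any Approximate Planner: $\sqrt{T}$ Regret in the Non-Episodic Setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

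\begin{abstract}
We consider regret minimization in non-episodic factored Markov decision processes (FMDPs) with an approximate planner. Exact planning is intractable, yet the known $\sqrt T$ regret bounds for this setting depend on it. We give an algorithm that turns any finite-horizon planner into an online learner with the same approximation guarantee and $\tO(\sqrt T)$ expected regret. The planner may have an approximation ratio, search a restricted policy class, or make additive errors, and it is called only on the original transition graph. If passive binary variables may be added to the graph, the regret is $\tO(\sqrt{HdT})$ for $d$ parameters and bias span $H$, which is optimal in these quantities even with exact planning. The algorithm corrects its transition model using the policies that the planner returns. Learners that only estimate the model from data have regret $\Omega(T^{2/3})$ on a four-state FMDP, whatever their estimator, bonuses and fixed episode schedule. As an application, we obtain an efficient learner for multi-agent coverage with the optimal ratio $1-1/e$.
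\end{abstract}

\section{Introduction}

A central aim of reinforcement learning (RL) theory is to control very large systems with a modest amount of data and computation. Factored MDPs (FMDPs) are a basic test case. Their transitions are described by a dynamic Bayesian network, so polynomially many parameters specify a process on exponentially many states. Regret polynomial in the number of parameters is possible \citep{osband2014}, and sharper episodic bounds have followed \citep{tian2020,chen2021}.

Computation is the obstacle. Exact planning in a known FMDP is intractable \citep{littman1997}, and good policies need not even have small circuits, under a standard complexity assumption \citep{allender2002}. The planners that exist are approximate \citep{guestrin2003}. One therefore wants to know whether learning is as easy as planning: \emph{given whatever planner we have, can we do as well without knowing the model?} \citet{kearns1999} posed the problem for planners with an approximation ratio, and proved polynomial sample bounds that involve a mixing time.

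\citet{xu2020} gave the first oracle-efficient $\sqrt T$ regret bounds for \emph{non-episodic} FMDPs. Their algorithm DORL has regret $\tO(D(l+m\sqrt W)\sqrt{LT})$. Here $D$ is the diameter, there are $m$ state factors with at most $W$ values and $l$ reward factors, and each scope takes at most $L$ values. They also introduced the factored span, and an algorithm FSRL whose regret scales with it but which needs a stronger oracle. Later work treats unknown structure \citep{rosenberg2021} and refines the diameter \citep{talebi2021}. All these bounds require planning that is exact up to a vanishing error. Xu and Tewari ran their experiments with an approximate planner and observed that learning still succeeded, which their theorems do not cover.

With resets and a fixed horizon, approximate planning causes little trouble, since optimism carries the planner's guarantee over to the learner \citep{kwon2021,chen2026}. Without resets this argument loses the $\sqrt T$ rate. Non-episodic analyses bound the bias span of the policy being executed. They either deduce the bound from exact optimality \citep{jaksch2010,xu2020} or enforce it inside the solver \citep{bartlett2009,fruit2018,boone2024,zamir2026}. A black-box planner allows neither. Suppose we plan $\tau$ steps at a time. The restarts cost order $T/\tau$. The returned policies can have returns that fluctuate by order $\tau$, so estimation error costs order $\sqrt{\tau T}$. The best compromise is $T^{2/3}$. \citet{chen2022} meet the same exponent in constrained MDPs, where they recover $\sqrt T$ through span constraints that make their planning step inefficient.

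We show that approximate planning does not cost the $\sqrt T$ rate. Our contributions are the following.
\begin{enumerate}
\item We give an algorithm, CMRL (Corrected-Model RL), whose expected regret is at most the planner's own shortfall, with coefficient one, plus $\tO(\sqrt T)$ (Theorem~\ref{thm:graph}). It keeps the states, actions and transition graph, and assumes nothing about the returned policies. The statistical term is $\tO(Hm\sqrt{WLT})$, where $H$ bounds the bias span of the benchmark alone. To our knowledge, this is the first $\sqrt T$ guarantee without resets for an arbitrary approximate planner.
\item With passive binary variables added to the graph, the statistical term drops to $\tO(\sqrt{HmWLT})$ (Theorem~\ref{thm:monitor}). When $H=D$, this improves the transition term of DORL by a factor $\sqrt{mD}$.
\item We prove that estimating a model and then planning in it on a fixed schedule cannot beat $T^{2/3}$, for any estimator and any bonuses (Theorem~\ref{thm:lower}).
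\item For multi-agent coverage, where planning is NP-hard, we obtain an efficient learner that uses no oracle and attains the best possible ratio $1-1/e$ (Corollary~\ref{cor:cover}).
\end{enumerate}

The idea is that a policy which profits from an error in the model also reveals the direction of that error. CMRL simulates each returned policy once and moves the model, inside its confidence set, so that the policy looks worse. The total overestimation of returns then grows only polylogarithmically with the number of episodes (Theorem~\ref{thm:over}).

Several ingredients are known. Models have been trained in a game with the policy \citep{rajeswaran2020}, with value-aware no-regret losses \citep{vemula2023}, and by adversarial gradient steps in offline RL \citep{rigter2022}; the last is closest to our update. Adjusting forecasts to defeat a tester is the principle of defensive forecasting \citep{vovk2005}. We use the gradient estimator of \citet{williams1992}, the projected gradient analysis of \citet{zinkevich2003}, and $\alpha$-regret in the sense of \citet{kakade2009}. What we add is the polylogarithmic overestimation bound and its use in place of a span constraint.

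\section{Preliminaries}

\subsection{Non-episodic MDP}

The state set $\cS$ and action set $\cA$ are finite, and $\cX=\cS\times\cA$. At each step $t=1,\dots,T$, where $T\ge2$ is known, the learner sees $s_t$ and plays $a_t$. With $x_t=(s_t,a_t)$, it receives $r_t\in[0,1]$ with mean $R(x_t)$ and moves to $s_{t+1}\sim P(x_t)$. There are no resets. For $h:\cS\to\mathbb R$, write $P(x)h=\sum_sP(s\mid x)h(s)$ and $sp(h)=\max h-\min h$.

\begin{defn}[Benchmark]
A benchmark is a triple $(\pi^\circ,\lambda,h)$ with $\pi^\circ:\cS\to\cA$, $\lambda\in[0,1]$ and $h:\cS\to\mathbb R$, such that
\begin{equation}\label{eq:bench}
\lambda+h(s)\le R(s,\pi^\circ(s))+P(s,\pi^\circ(s))h\qquad\text{for all }s.
\end{equation}
For $\alpha\in(0,1]$, the $\alpha$-regret against it is $\Reg_T^\alpha=\alpha\lambda T-\sum_{t=1}^Tr_t$.
\end{defn}

Throughout, $H\ge\max\{1,sp(h)\}$. Any policy $\cS\to\cA$ with constant gain, together with its gain and bias, is a benchmark. In a weakly communicating MDP the optimality equation supplies a benchmark with the optimal gain $\lambda^*$ \citep{puterman1994}, and $\Reg^1_T$ is the usual regret. Its span is at most the diameter \citep{bartlett2009}. We make no other connectivity assumption.

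\subsection{Factored MDP}

Let $\cS=\cS_1\times\dots\times\cS_m$; the action set may also be a product. For a set $Z$ of coordinates of $\cX$, called a scope, $x[Z]\in\cX[Z]$ is the restriction of $x$ to $Z$. The scopes $Z_i^P$ and $Z_j^R$ are known, and
\[
P(s\mid x)=\prod_{i=1}^mP_i\big(s[i]\mid x[Z_i^P]\big),\qquad R(x)=\frac1l\sum_{j=1}^lR_j\big(x[Z_j^R]\big).
\]
The reward is the average of $l$ observed components in $[0,1]$, as in \citet{rosenberg2021}. Each has a law determined by $x[Z_j^R]$, with mean $R_j(x[Z_j^R])$. Given $x$, all components and next-state coordinates are independent.

A \emph{row} is a pair $z=(i,u)$ with $u\in\cX[Z_i^P]$. Its distribution is $p_z^*=P_i(\cdot\mid u)$, on $W_z=|\cS_i|$ outcomes. At $x$, factor $i$ uses the row $z_i(x)=(i,x[Z_i^P])$. A \emph{reward row} is a pair $(j,u)$ with $u\in\cX[Z_j^R]$. Set
\[
d=\sum_zW_z+\frac1l\sum_{j=1}^l|\cX[Z_j^R]|\le(mW+1)L,\qquad \iota=\log(2ldT^2).
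\]
The notation $\tO$ hides universal constants and powers of $\iota$.

\begin{defn}[Factored span, \citealp{xu2020}]
$sp_i(h)$ is the largest value of $h(s)-h(s')$ over states that agree outside coordinate $i$.
\end{defn}

\subsection{Approximate planner}

A \emph{query} consists of a fully specified FMDP with nonnegative rewards, an optional nonnegative terminal reward, an initial state and a horizon $\tau$. The \emph{payoff} of a trajectory is the sum of these rewards, and $V(\pi)$ is the expected payoff of $\pi$. A \emph{planner} maps a query to a policy, which may be randomized and history-dependent. We only need to be able to run that policy.

\begin{defn}[Approximate planner]
A planner is $\alpha$-approximate for a policy class $\Pi$ if its answer $\pi$ to every query satisfies $V(\pi)\ge\alpha\sup_{\pi'\in\Pi}V(\pi')$.
\end{defn}

We use a finite horizon, like \citet{kearns1999}, because a guarantee on the gain alone says nothing about the first $T$ steps. Our bounds apply to every planner. If the $k$-th query has value function $V_k$ and answer $\pi_k$, the planner's \emph{shortfall} is
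\[
\Delta_k=\max\{0,\ \alpha V_k(\pi^\circ)-V_k(\pi_k)\}.
\]
It is zero when the planner is $\alpha$-approximate for a class containing $\pi^\circ$.

\section{Oracle-efficient Algorithm}

CMRL runs $K=\lfloor T/\tau\rfloor$ episodes of fixed length $\tau$, each starting where the last one ended. An episode uses one planner call and one simulated trajectory.

\subsection{Corrected model}

\paragraph{Confidence sets.} The following quantities are computed at the start of episode $k$; we usually omit the index. For a row $z$, let $N_z$ be the largest power of two not exceeding its number of real visits, or $0$ if it has none. A \emph{phase} of $z$ is a maximal run of episodes with the same $N_z$. If $N_z\ge1$, let $\hat p_z$ be the empirical distribution of the first $N_z$ outcomes, and set
\begin{gather*}
\beta_z=\iota/N_z,\qquad \eps_z=26W_z\beta_z,\\
\cC_z=\Big\{\text{distributions }\theta:\ \big|\sqrt{\theta(y)}-\sqrt{\hat p_z(y)}\big|\le\sqrt{\beta_z}\ \text{ for all }y\Big\}.
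\end{gather*}
The set $\cC_z$ is the intersection of the simplex with a box. CMRL maintains a point $\theta_z\in\cC_z$, which it resets to $\hat p_z$ when a phase begins. The model $P_k$ has the rows
\begin{equation}\label{eq:model}
p_z(y)=\frac{\theta_z(y)+\beta_z}{1+W_z\beta_z}.
\end{equation}
If $N_z=0$, then $p_z$ is uniform and $\eps_z=2$.

For a reward row $(j,u)$, define $N$ in the same way and let $\hat R_j(u)$ be the mean of its first $N$ samples. Put $\bar R_j(u)=\min\{1,\hat R_j(u)+\sqrt{\iota/N}\}$, or $1$ if $N=0$. Let $\bar R(x)=\frac1l\sum_j\bar R_j(x[Z_j^R])$.

\paragraph{Correction step.} A trajectory of $\tau$ steps contains $m\tau$ draws of next-state coordinates. Order them by time and then by factor. Let draw $n$ use row $z_n$ and have outcome $y_n$. Define
\begin{equation}\label{eq:IU}
I_n=\one\{\eps_{z_1}+\dots+\eps_{z_n}\le1\},\qquad U=\min\Big\{1,\sum_{n=1}^{m\tau}\eps_{z_n}\Big\}.
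\end{equation}
Thus $U$ measures the uncertainty along the trajectory, and $I_n$ marks the initial part on which the model is reliable. Given a simulated trajectory with a score $F\in[0,1]$, set
\begin{equation}\label{eq:grad}
g_z(y)=F\sum_nI_n\one\{z_n=z\}\Big(\frac{\one\{y_n=y\}}{p_z(y)}-1\Big).
\end{equation}
Each row with $\eps_z\le1$ is updated by
\begin{equation}\label{eq:update}
\theta_z\leftarrow\argmin_{\theta\in\cC_z}\ \langle g_z,\theta\rangle+\tfrac12\|\theta-\theta_z\|_z^2,
\qquad\|\phi\|_z^2=\sum_y\frac{\phi(y)^2}{\beta_z(\hat p_z(y)+\beta_z)}.
\end{equation}
This separable quadratic program is solved by a search over one Lagrange multiplier.

\subsection{Two kinds of query}

Both kinds use the transitions $P_k$, the current state and the horizon $\tau$. Their payoffs lie in $[0,B]$.

\paragraph{Graph-preserving query.} Given weights $w_1,\dots,w_m\ge0$, let $Q=\max\{1,\sum_iw_i\}$. The reward is
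\[
\bar R(x)+\sum_{i=1}^mw_i\min\big\{1,\sqrt{\eps_{z_i(x)}}\big\},
\]
there is no terminal reward, and $B=2\tau Q$. The only change in structure is one more reward term on each transition scope.

\paragraph{Monitored query.} The reward is $\bar R$. We add a \emph{monitor} of $2m-1$ binary variables, initially $0$, arranged in a binary tree with $m$ leaves and depth $\kappa=\lceil\log_2m\rceil$. At $x$, leaf $i$ \emph{fires} with probability $\min\{1,\eps_{z_i(x)}\}$. A leaf equals $1$ forever once it has fired. The next value of an inner node is the OR of the current values of its children. The terminal reward is $4\tau$ if the root is $1$ and zero otherwise, so $B=5\tau$.

The monitor is a graded version of the rewarding absorbing state of R-max \citep{brafman2002}. It has no influence on the original variables and adds no actions. Its scopes take at most $\max\{2L,4\}$ values. The learner simulates it during real play, in case $\pi_k$ reads it. The benchmark ignores it.

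\begin{algorithm}[h]
\caption{CMRL}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} scopes, $T$, $\tau$, a planner, and the kind of query.
\For{$k=1,\dots,K$}
\State Update the confidence sets and $\bar R$. Reset $\theta_z$ for rows in a new phase.
\State Form $P_k$ by \eqref{eq:model}, send the query, and receive $\pi_k$.
\State Simulate $\pi_k$ once in the query. Let $F$ be its payoff divided by $B$.
\State Correct the model by \eqref{eq:grad} and \eqref{eq:update}.
\State Run $\pi_k$ for $\tau$ real steps, with fresh randomness, and record the data.
\EndFor
\State Act arbitrarily in the remaining $T-K\tau$ steps.
\end{algorithmic}
\end{algorithm}

\section{Upper bounds for CMRL}

The next two theorems hold for every FMDP, every planner, every $\alpha\in(0,1]$ and every integer $\tau\ge1$. The algorithm does not use $\alpha$. The proofs are in Appendix~\ref{app:main}.

\begin{thm}[Regret with graph-preserving queries]\label{thm:graph}
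Let the benchmark satisfy $sp(h)\le H$ and $sp_i(h)\le w_i\le H$ for all $i$. Then
\[
\E\,\Reg_T^\alpha\le\E\sum_{k=1}^K\Delta_k+O\Big(\frac{HT}{\tau}+\tau Qd\iota^2\Big).
\]
For $\tau=\lceil\sqrt{HT/(Qd\iota^2)}\rceil$, the last term may be replaced by $\tO(\sqrt{HQdT})$.
\end{thm}

The choice $w_i=H$ is always valid and gives $\tO(Hm\sqrt{WLT})$.

\begin{thm}[Regret with monitored queries]\label{thm:monitor}
For every benchmark and every $H\ge\max\{1,sp(h)\}$,
\[
\E\,\Reg_T^\alpha\le\E\sum_{k=1}^K\Delta_k+O\Big(\frac{(H+\kappa)T}{\tau}+\tau d\iota^2\Big).
\]
For $\tau=\lceil\sqrt{(H+\kappa)T/(d\iota^2)}\rceil$, the last term may be replaced by $\tO(\sqrt{HdT})$. For $\tau=\lceil\sqrt{T/(d\iota^2)}\rceil$, which needs no knowledge of $H$, it may be replaced by $\tO(H\sqrt{dT})$.
\end{thm}

A planner with ratio $\alpha$ therefore earns $\alpha\lambda^*T-\tO(\sqrt T)$. A planner that optimizes over a class $\Pi$, such as decentralized policies, competes with every benchmark in $\Pi$ of span at most $H$. The size of $\Pi$ and the spans of its other members play no role. A heuristic planner is charged only for its errors on the queries actually made.

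The rate $\sqrt{HdT}$ cannot be improved as a function of $(H,d,T)$. For $S,A\ge10$, $D\ge20\log_AS$ and $T\ge DSA$, every learner has expected regret $\Omega(\sqrt{DSAT})$ on some MDP with $S$ states, $A$ actions and diameter $D$ \citep[Theorem~5]{jaksch2010}. Taking $S=10$ gives $d=110A$ and $H=D$.

\subsection{Bounded overestimation}

Both theorems rest on a property of the correction step that does not involve rewards. A \emph{test} consists of a random seed, a policy and a score $F\in[0,1]$. The seed is drawn independently of the transition noise. The policy is a function of the seed and the states seen in the episode, and $F$ is a function of the seed and the trajectory. For the test of episode $k$, let $\E_k$ and $\E_k^*$ denote expectation over $\tau$ steps from the current state, under $P_k$ and $P$ respectively.

\begin{thm}[Overestimation]\label{thm:over}
In Algorithm~\ref{alg}, let an adversary choose the test $(\pi_k,F_k)$ of each episode, knowing the true FMDP, the past and $P_k$. Then
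\[
\E\sum_{k=1}^K\big(\E_kF_k-\E_k^*F_k\big)\le800\,d\iota^2 .
\]
\end{thm}

The adversary moves after the model is announced, so it can make each term equal to the total variation distance between the two trajectory laws. Estimation from data alone would then leave a sum of order $\sqrt K$. The theorem does better because such tests carry information about $P$.

The proof, in Appendix~\ref{app:over}, expands $\E_kF_k-\E_k^*F_k$ in the model error. The linear term is the regret of the gradient steps \eqref{eq:update}. Both the remainder and the squared gradient norm are bounded by a constant times $\E_k^*U$, and these quantities sum to $O(d\iota^2)$ in expectation.

\section{Lower Bound for Estimate-then-Plan Learners}

We now show that the correction cannot be replaced by a better estimator.

\begin{defn}[Estimate-then-plan learner]
Such a learner fixes episode lengths $\tau_1,\dots,\tau_K$ with sum $T$, knowing $T$ and the graph. In episode $k$ it sends a query with horizon $\tau_k$ from the current state, on the original states, actions and transition graph, and runs the answer. The transition table of each factor is a function of private randomness and the transitions observed for that factor. The query rewards are arbitrary.
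\end{defn}

This covers empirical and smoothed tables, and posterior sampling with independent priors on the factors, each combined with any bonus.

\begin{thm}[Lower bound]\label{thm:lower}
There is a graph with two binary state factors and two actions with the following property. For every $T$ and every estimate-then-plan learner, there are an FMDP on this graph with diameter at most $4$, and a planner that is $\frac12$-approximate for all policies, such that against the optimal gain
\[
\E\,\Reg_T^{1/2}=\Omega\big(K+T/\sqrt K\big)=\Omega(T^{2/3}).
\]
\end{thm}

The proof is in Appendix~\ref{app:lower}. Many episodes lose reward at their boundaries. With few episodes, the planner makes its effort depend on an event whose probability the model overstates. As usual for a black-box lower bound, the planner is chosen together with the instance.

For $K=\Theta(\sqrt T)$, as in the schedule of \citet{xu2020}, the bound is $\Omega(T^{3/4})$. On the same instances CMRL has regret $\tO(\sqrt T)$ with graph-preserving queries. The exponent $2/3$ is tight, since CMRL without its correction step attains it (see the end of Appendix~\ref{app:over}).

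\section{Application to Multi-Agent Coverage}

Consider $m$ agents, each with at most $W$ states and $A$ actions. Agent $i$ moves by an unknown kernel $P_i(\cdot\mid s[i],a[i])$ and covers a known set $C_i(s[i],a[i])$ among $J$ targets. Target $j$ has a known weight $c_j\ge0$, with $\sum_jc_j\le1$. The reward is the total weight covered. The dynamics form a Cartesian product, but the reward couples all agents. \citet{chen2026} study episodic problems of this kind.

\begin{cor}\label{cor:cover}
Suppose the joint system has a benchmark with the optimal gain $\lambda^*$ and span at most a known $H$. There is a learner whose expected total reward is at least
\[
(1-1/e)\lambda^*T-\tO\big(HmW\sqrt{AT}\big).
\]
Each episode requires one linear program of polynomial size and polynomially many further arithmetic operations.
\end{cor}

The benchmark is fully centralized, whereas the learner's agents act independently within each episode. The proof is in Appendix~\ref{app:cover}.

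With single-state agents the problem contains maximum $m$-coverage, which is NP-hard to approximate beyond $1-1/e$ \citep{feige1998}. A polynomial-time learner with a larger constant ratio and regret $\mathrm{poly}\cdot\sqrt T$ would give a better randomized approximation: run it for polynomially many steps and output its best action. So the ratio is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

\section{Discussion}

We have shown that an approximation guarantee for planning in FMDPs carries over to learning without resets, at a cost of $\tO(\sqrt T)$. The only policy whose span matters is the benchmark.

Our bounds hold in expectation, whereas those of DORL and FSRL hold with high probability. A planner may decide by one coin toss whether to work for a whole episode. The realized reward of CMRL then fluctuates by order $\tau\sqrt K$. Theorem~\ref{thm:graph} also needs an upper bound on the span.

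Two questions about rates remain. We do not know whether graph-preserving queries can achieve $\sqrt{HdT}$. Moreover, that rate is a worst case over graphs with $d$ parameters. Unrestricted computation does better for tabular MDPs with many states \citep{zhang2019} and for small factored spans \citep{xu2020}. It is open whether a black-box planner can match those bounds.

\appendix

\section{Proof of Theorems \ref{thm:graph} and \ref{thm:monitor}}\label{app:main}

We state three lemmas, proved in Appendices~\ref{app:conf} and~\ref{app:opt}, and combine them with Theorem~\ref{thm:over}.

\paragraph{Notation.} Write $\chi^2(p^*\|p)=\sum_y(p^*(y)-p(y))^2/p(y)$. We use the standard inequalities $2\TV^2\le\KL\le\chi^2$.

\paragraph{Confidence set.} Let $\cE_k$ be the event that, at the start of each of the episodes $1,\dots,k$, every visited row has $p_z^*\in\cC_z$ and every visited reward row has $|\hat R_j(u)-R_j(u)|\le\sqrt{\iota/N}$. These events decrease with $k$, and $\cE_k$ is determined before episode $k$. On $\cE_k$ we have $\bar R\ge R$.

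\begin{lem}\label{lem:conf}
$\Pr(\cE_k^c)\le1/T$. On $\cE_k$, every row with $\eps_z\le1$ satisfies
\begin{gather*}
\chi^2(p_z^*\|p_z)\le\eps_z,\qquad \|\theta_z-p_z\|_1\le\eps_z/13,\\
\hat p_z(y)+\beta_z\le4p_z(y)\ \text{ for all }y,\qquad\|\hat p_z-p_z^*\|_z^2\le5W_z .
\end{gather*}
\end{lem}

\paragraph{Total uncertainty.} Let $U_k$ be the value of $U$ on the real trajectory of episode $k$. For a reward row put $\eps^R_{j,u}=4\iota/N$, or $2$ if $N=0$. Let
\[
U_k^R=\frac1l\sum_{j=1}^l\min\Big\{1,\sum_{t\in\text{episode }k}\eps^R_{j,\,x_t[Z_j^R]}\Big\}.
\]

\begin{lem}\label{lem:count}
On every run, $\sum_kU_k\le27d\iota^2$ and $\sum_kU_k^R\le5d\iota^2$. Each row has at most $\iota$ phases with $N_z\ge1$.
\end{lem}

\begin{lem}[Optimism]\label{lem:opt}
On $\cE_k$, $V_k(\pi^\circ)\ge\tau\lambda-H'$. Here $H'=H$ in the setting of Theorem~\ref{thm:graph}, and $H'=7H+\kappa$ in the setting of Theorem~\ref{thm:monitor}.
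\end{lem}

\paragraph{Regret decomposition.} Let $\Phi_k$ be the payoff of query $k$, so that $V_k(\pi_k)=\E_k\Phi_k$. Put the randomness of $\pi_k$ and of the monitor into the seed. Then $(\pi_k,\Phi_k/B)$ is a test. Let $\rho_k=\E_k^*\sum_{t=1}^\tau R(x_t)$ be the expected real reward of the episode, with time counted from its start. We have
\begin{equation}\label{eq:decomp}
\alpha\tau\lambda-\rho_k\le\Delta_k+\alpha\big(\tau\lambda-V_k(\pi^\circ)\big)+\big(\E_k\Phi_k-\E_k^*\Phi_k\big)+\big(\E_k^*\Phi_k-\rho_k\big).
\end{equation}
The second term is at most $H'$ on $\cE_k$ and at most $\tau$ otherwise. Its expected sum is thus at most $KH'+1$. By Theorem~\ref{thm:over}, the expected sum of the third term is at most $800Bd\iota^2$.

\paragraph{Regret caused by the bonuses.} The last term of \eqref{eq:decomp} is the expected sum of $\bar R-R$ plus the expected transition bonus, both under the true dynamics.

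On $\cE_k$ we have $\bar R_j(u)-R_j(u)\le\min\{1,(\eps^R_{j,u})^{1/2}\}$. For nonnegative $e_1,\dots,e_\tau$,
\[
\sum_t\min\{1,\sqrt{e_t}\}\le1+\tau\min\Big\{1,\sum_te_t\Big\},
\]
because $\sqrt{e_t}\le1/\tau+\tau e_t$ and the left side is at most $\tau$. So the sum of $\bar R-R$ over episode $k$ is at most $1+\tau U_k^R+\tau\one\{\cE_k^c\}$. Its expected total is at most $K+5\tau d\iota^2+1$.

For a graph-preserving query, the bonus along any trajectory is at most $H+\tau QU$. This is clear if $U=1$. If $U<1$, then Cauchy--Schwarz and $\sum_iw_i^2\le HQ$ bound it by $\sqrt{\tau HQU}\le H+\tau QU$. The total is at most $KH+27\tau Qd\iota^2$.

For a monitored query, attach the firing of leaf $i$ at time $t$ to the corresponding draw $n$. The policy sees only earlier firings, so this one has conditional probability at most $\eps_{z_n}$ given $z_n$ and $I_n$. The probability that any leaf fires is therefore at most
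\[
\E_k^*\sum_nI_n\eps_{z_n}+\E_k^*[1-I_{m\tau}]\le2\E_k^*U .
\]
The expected total terminal reward is at most $8\tau\cdot27d\iota^2$.

\paragraph{Conclusion.} Sum \eqref{eq:decomp} over $k$, add $\tau$ for the final steps, and use $K\le T/\tau$. With $B=2\tau Q$ and $B=5\tau$ respectively, we get the displayed bounds of the two theorems. The tuned bounds follow by substitution when the quantity inside the ceiling is at least $1$. Otherwise the claimed statistical term is at least $T$, and the bound is trivial. \qed

\section{Overestimation (Proof of Theorem \ref{thm:over})}\label{app:over}

This proof uses only Lemmas~\ref{lem:conf} and~\ref{lem:count}. We begin with a one-sided expansion of a likelihood ratio.

\begin{lem}\label{lem:prod}
Let $\delta_1,\delta_2,\dots\ge-1$ be finitely many numbers, with $\Sigma_1=\sum_n\delta_n$ and $\Sigma_2=\sum_n\delta_n^2$. Then
\[
\prod_n(1+\delta_n)\ge1+\Sigma_1-\Sigma_1^2-5\Sigma_2 .
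\]
\end{lem}

\begin{proof}
If all $\delta_n\ge-\frac12$, then $\log(1+\delta_n)\ge\delta_n-\delta_n^2$. The product is then at least $e^{\Sigma_1-\Sigma_2}\ge1+\Sigma_1-\Sigma_2$. Otherwise $5\Sigma_2>\frac54\ge1+\Sigma_1-\Sigma_1^2$, and the right side is negative.
\end{proof}

Below, sums over $z$ range over the rows with $\eps_z\le1$. Only these rows can occur at a draw with $I_n=1$. The dual of $\|\cdot\|_z$ is given by $\|g\|_{z,*}^2=\beta_z\sum_y(\hat p_z(y)+\beta_z)g(y)^2$.

\begin{lem}\label{lem:step}
On $\cE_k$, every test satisfies
\[
\E_kF-\E_k^*F\le\E_k\sum_z\Big(\langle g_z,\theta_z-p_z^*\rangle-\tfrac12\|g_z\|_{z,*}^2\Big)+29\,\E_k^*U .
\]
\end{lem}

\begin{proof}
Let $Y=\sum_nI_n\eps_{z_n}$, so that $0\le Y\le U\le1$. Put $v=\E_kY$ and $v^*=\E_k^*U$. The seed and $y_1,\dots,y_{n-1}$ determine $z_n$ and $I_n$. Martingales refer to this filtration.

\emph{Step 1: a hybrid law.} Let $\E'$ denote expectation when draw $n$ uses $p^*_{z_n}$ if $I_n=1$ and $p_{z_n}$ otherwise. All model rows have full support. The density of the hybrid law with respect to the model law is
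\[
\Lambda=\prod_n(1+\delta_n),\qquad\delta_n=I_n\Big(\frac{p^*_{z_n}(y_n)}{p_{z_n}(y_n)}-1\Big).
\]
The sequence $I_n$ is nonincreasing. We can couple the hybrid and true trajectories so that they agree before the first draw with $I_n=0$. If there is such a draw, then $U=1$. Hence
\begin{equation}\label{eq:couple}
\E'F\le\E_k^*F+v^*,\qquad\E'Y=\E_k^*Y\le v^* .
\end{equation}

\emph{Step 2: simulated uncertainty is controlled by real uncertainty.} By Lemma~\ref{lem:conf},
\[
\E'\log\Lambda=\E'\sum_nI_n\KL(p^*_{z_n}\|p_{z_n})\le\E'Y .
\]
Jensen's inequality now gives
\[
\log\E_ke^{-Y}\ge\log\E'\big[e^{-Y}/\Lambda\big]\ge-\E'Y-\E'\log\Lambda\ge-2v^* .
\]
Since $e^{-Y}\le1-Y/2$, the left side is at most $-v/2$. Thus
\begin{equation}\label{eq:transfer}
v\le4v^* .
\end{equation}

\emph{Step 3: linearization.} Under the model, the $\delta_n$ are martingale differences with conditional second moments $I_n\chi^2(p^*_{z_n}\|p_{z_n})\le I_n\eps_{z_n}$. Hence $\E_k\Sigma_1^2=\E_k\Sigma_2\le v$. Lemma~\ref{lem:prod} and $0\le F\le1$ give
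\[
\E'F=\E_k[F\Lambda]\ge\E_kF+\E_k[F\Sigma_1]-6v .
\]
Together with \eqref{eq:couple}, this yields
\begin{equation}\label{eq:linear}
\E_kF-\E_k^*F\le-\E_k[F\Sigma_1]+6v+v^* .
\end{equation}
By \eqref{eq:grad},
\[
\sum_z\langle g_z,p_z^*\rangle=F\Sigma_1,\qquad
\sum_z\langle g_z,\theta_z\rangle=F\sum_nI_n\Big(\frac{\theta_{z_n}(y_n)}{p_{z_n}(y_n)}-1\Big).
\]
The second expression has expected absolute value at most $\E_k\sum_nI_n\|\theta_{z_n}-p_{z_n}\|_1\le v/13$. Therefore
\begin{equation}\label{eq:inner}
-\E_k[F\Sigma_1]\le\E_k\sum_z\langle g_z,\theta_z-p_z^*\rangle+v/13 .
\end{equation}

\emph{Step 4: the size of the gradient.} Let $\nu_z=\sum_nI_n\one\{z_n=z\}$. For fixed $z$ and $y$, the summands in \eqref{eq:grad} are martingale differences with conditional second moments at most $I_n\one\{z_n=z\}/p_z(y)$. As $F^2\le1$, we get $\E_kg_z(y)^2\le\E_k[\nu_z]/p_z(y)$. By Lemma~\ref{lem:conf},
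\begin{equation}\label{eq:norm}
\tfrac12\E_k\sum_z\|g_z\|_{z,*}^2\le\sum_z2W_z\beta_z\E_k\nu_z=v/13 .
\end{equation}

Combine \eqref{eq:linear}, \eqref{eq:inner} and \eqref{eq:norm}. The error terms total at most $7v+v^*$, which is at most $29v^*$ by \eqref{eq:transfer}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:over}]
Let $\theta_z^+$ be the result of \eqref{eq:update}. It is the projection onto $\cC_z$, in the norm $\|\cdot\|_z$, of the vector with entries $\theta_z(y)-\beta_z(\hat p_z(y)+\beta_z)g_z(y)$. On $\cE_k$ the convex set $\cC_z$ contains $p_z^*$, so projecting does not increase the distance to $p_z^*$. Expanding the square gives
\[
\langle g_z,\theta_z-p_z^*\rangle-\tfrac12\|g_z\|_{z,*}^2\le\tfrac12\|\theta_z-p_z^*\|_z^2-\tfrac12\|\theta_z^+-p_z^*\|_z^2 .
\]
Within a phase of $z$, the norm, the set $\cC_z$ and the number $\eps_z$ are fixed. The episodes of the phase for which $\cE_k$ holds form an initial segment. Over that segment the right side telescopes to at most $\frac12\|\hat p_z-p_z^*\|_z^2\le\frac52W_z$. The sum over all phases and rows is at most $\frac52d\iota$ on every run.

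Now condition on everything up to the choice of the $k$-th test. The simulation has the law underlying $\E_k$, and $U_k$ has mean $\E_k^*U$. Apply Lemma~\ref{lem:step} on $\cE_k$ and the trivial bound $1$ outside it. By Lemmas~\ref{lem:conf} and~\ref{lem:count},
\[
\E\sum_k\big(\E_kF_k-\E_k^*F_k\big)\le\tfrac52d\iota+29\cdot27d\iota^2+K/T\le800d\iota^2 .\qedhere
\]
\end{proof}

\begin{rmk}
If the correction is skipped, \eqref{eq:transfer} and \eqref{eq:linear} still hold, and $|\E_k[F\Sigma_1]|\le\sqrt v$. By Cauchy--Schwarz, the expected sum in Theorem~\ref{thm:over} is then $O(\iota\sqrt{dK}+d\iota^2)$. This adds $O(Q\iota\sqrt{d\tau T})$ to the bound of Theorem~\ref{thm:graph}. Taking $\tau=\lceil T^{1/3}\rceil$ gives $\tO(T^{2/3})$ for fixed $H$, $Q$ and $d$.
\end{rmk}

\section{Confidence Sets (Proof of Lemmas \ref{lem:conf} and \ref{lem:count})}\label{app:conf}

\begin{proof}[Proof of Lemma~\ref{lem:conf}]
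Generate the successive real outcomes of each row from an i.i.d.\ sequence. Let $\hat p$ be the frequency, in the first $N$ of them, of an outcome with probability $p$. The Bernoulli divergence satisfies $\KL(q\|p)\ge(\sqrt q-\sqrt p)^2$, so Chernoff's bound gives
\[
\Pr\big(|\sqrt{\hat p}-\sqrt p|>\sqrt{\iota/N}\big)\le2e^{-\iota}.
\]
Hoeffding's inequality gives the same bound for the failure of a reward row. There are at most $ld$ transition entries and reward rows in all, and at most $T$ values of $N$. Thus $\Pr(\cE_k^c)\le2ldTe^{-\iota}=1/T$.

Fix a row with $\eps\le1$ and drop its index, so that $W\beta\le1/26$. Let $q=\theta+\beta$, entrywise. On $\cE_k$ we have $|\sqrt{p^*}-\sqrt\theta|\le2\sqrt\beta$. Hence
\[
|p^*-q|\le4\sqrt{\beta\theta}+3\beta\le5\sqrt{\beta q}.
\]
Since $\sum_yq(y)=1+W\beta$,
\[
\sum_y\frac{p^*(y)^2}{q(y)}=\sum_y\frac{(p^*(y)-q(y))^2}{q(y)}+1-W\beta\le1+24W\beta .
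\]
It follows that $\chi^2(p^*\|p)\le(1+W\beta)(1+24W\beta)-1\le26W\beta=\eps$.

Next, $\theta-p=(W\beta\theta-\beta)/(1+W\beta)$ has $\ell_1$ norm at most $2W\beta=\eps/13$. From $\hat p\le2\theta+2\beta$ we get $\hat p+\beta\le3q\le4p$. Finally,
\[
|p^*-\hat p|\le\sqrt\beta\big(2\sqrt{\hat p}+\sqrt\beta\big)\le\sqrt{5\beta(\hat p+\beta)},
\]
which gives $\|\hat p-p^*\|^2\le5W$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Since $T\ge2$, we have $\iota\ge1+\log_2T\ge2$. This bounds the number of phases with $N_z\ge1$.

Let $\nu_k(z)$ count the real visits to $z$ in episode $k$. Then $U_k\le\sum_z\min\{1,\nu_k(z)\eps_z\}$, where the sum is over all rows. Fix a row. In its phase with $N_z=0$, only the last episode can contain a visit, and that episode contributes at most $1$. In a phase with $N_z\ge1$, the episodes before the last contain fewer than $N_z$ visits in total. They contribute at most $26W_z\iota$, and the last contributes at most $1$. The row therefore contributes at most $1+\iota(1+26W_z\iota)\le27W_z\iota^2$.

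In the same way, a reward row contributes at most $1+\iota(1+4\iota)\le5\iota^2$ before division by $l$.
\end{proof}

\section{Optimism (Proof of Lemma \ref{lem:opt})}\label{app:opt}

Assume $\cE_k$ and shift $h$ so that $0\le h\le H$. In this section, $\E$ refers to running $\pi^\circ$ in the query.

\paragraph{Graph-preserving query.} We use the factor-by-factor comparison of \citet{xu2020}. Change $P(x)$ into $P_k(x)$ one factor at a time. The $i$-th change alters the mean of $h$ by $\langle p^*_z-p_z,\phi\rangle$, where $z=z_i(x)$ and $\phi$ is an average of sections of $h$ along coordinate $i$. So $sp(\phi)\le w_i$. By Lemma~\ref{lem:conf},
\[
\big(P(x)-P_k(x)\big)h\le\sum_iw_i\TV\big(p^*_{z_i(x)},p_{z_i(x)}\big)\le\sum_iw_i\min\big\{1,\sqrt{\eps_{z_i(x)}}\big\}.
\]
Thus \eqref{eq:bench} holds with $P_k$ and the query reward in place of $P$ and $R$. Summing it over $\tau$ steps gives $V_k(\pi^\circ)\ge\tau\lambda-H$.

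\paragraph{Monitored query.} Payoffs are nonnegative, so we may assume $H\le\tau$ and $\kappa<\tau$. All sums over $t$ below run from $1$ to $\tau'=\tau-\kappa$. Define
\[
e_t=\sum_i\eps_{z_i(x_t)},\qquad J_t=\one\{e_1+\dots+e_t\le1\},\qquad v=\E\min\Big\{1,\sum_te_t\Big\}.
\]
A leaf that fires by step $\tau'$ sets the root by the end of the episode. Since $\pi^\circ$ ignores the monitor, the firings are independent given the trajectory. At least one occurs with probability at least $\E[1-\exp(-\min\{1,\sum_te_t\})]\ge v/2$. So the expected terminal reward is at least $2\tau v$.

Let $\sigma_t^2$ be the variance of $h$ under $P_k(x_t)$. When $J_t=1$, the product form of the kernels gives
\[
\chi^2\big(P(x_t)\|P_k(x_t)\big)\le\prod_i\big(1+\eps_{z_i(x_t)}\big)-1\le\exp(e_t)-1\le2e_t .
\]
Set $\gamma_t=\sigma_t\sqrt{2e_t}$. By Cauchy--Schwarz and \eqref{eq:bench},
\begin{equation}\label{eq:drift}
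\lambda+h(s_t)-P_k(x_t)h\le R(x_t)+\gamma_t\qquad\text{when }J_t=1 .
\end{equation}

We bound $\Gamma=\E\sum_tJ_t\gamma_t$ by a total-variance argument, in the style of \citet{azar2017}. The sequence $J_t$ is nonincreasing, and $J_t$ is determined by $s_1,\dots,s_t$. So for every $\phi:\cS\to\mathbb R$, telescoping gives
\begin{equation}\label{eq:tele}
\Big|\E\sum_tJ_t\big(P_k(x_t)\phi-\phi(s_t)\big)\Big|\le sp(\phi).
\end{equation}
Write
\[
\sigma_t^2=\big[P_k(x_t)h^2-h(s_t)^2\big]+\big[h(s_t)^2-(P_k(x_t)h)^2\big].
\]
When $J_t=1$, the second bracket is at most $2H(1+\gamma_t)$ by \eqref{eq:drift}. Applying \eqref{eq:tele} to $h^2$, we obtain
\[
\E\sum_tJ_t\sigma_t^2\le H^2+2H\tau+2H\Gamma\le3H\tau+2H\Gamma .
\]
Also $\E\sum_tJ_te_t\le v\le1$. Cauchy--Schwarz then gives $\Gamma^2\le6vH\tau+4H\Gamma$, and hence
\[
\Gamma\le4H+\sqrt{6vH\tau}\le6H+\tau v .
\]

Finally, $\Pr(J_{\tau'}=0)\le v$, so $\E\sum_tJ_t\ge\tau'(1-v)$. Sum \eqref{eq:drift} and apply \eqref{eq:tele} to $h$:
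\[
\E\sum_tJ_tR(x_t)\ge\lambda\tau'(1-v)-H-\Gamma\ge\tau\lambda-\kappa-7H-2\tau v .
\]
Since $\bar R\ge R\ge0$, adding the terminal reward proves the claim. \qed

\section{Proof of Lower Bound}\label{app:lower}

\paragraph{The FMDP.} The state is $(b,c)\in\{0,1\}^2$, initially $(0,0)$, and the action is $a\in\{0,1\}$. The scope of $b$ is the action, and $b_{t+1}=a_t$. The scope of $c$ is empty, and $c_{t+1}$ is an independent coin with bias $p$. There is one reward factor, with full scope and value $b_ta_t$. We use
\[
p\in\{p_0,p_1\},\qquad p_0=\tfrac12,\quad p_1=\tfrac12+\delta,\quad\delta=\frac1{4\sqrt T}.
\]
The optimal gain is $1$, with $h(b,c)=b$. The diameter is at most $1/(\frac12-\delta)\le4$.

We define two planners on queries with this transition graph. On other queries they return an optimal policy.

\paragraph{First planner.} With probability $\frac12$ its policy acts optimally for the query throughout the episode. Otherwise it plays $0$ throughout. This planner is $\frac12$-approximate.

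Each episode begins with $b=0$ with probability at least $\frac12$, and then its first step earns nothing. The expected reward of episode $k$ is thus at most $\frac12(\tau_k-\frac12)$. Hence
\begin{equation}\label{eq:low1}
\E\,\Reg_T^{1/2}\ge K/4 .
\end{equation}

\paragraph{Second planner.} For horizons $\tau<8$ it agrees with the first. For $\tau\ge8$, let $n=\lfloor\tau/2\rfloor$ and $j=\tau-n-1\ge3$. In the query, the law of the next state depends only on the action. Define:
\begin{itemize}
\item $v_1$, the largest expected payoff from steps $1,\dots,n$;
\item $v_2$, the largest expected payoff from steps $n+2,\dots,\tau$ and the terminal reward;
\item $\mu$, the largest expected payoff from a single step $t\ge2$, which is the same for all such $t$.
\end{itemize}
The value $v_2$ is attained by a rule for steps $n+1,\dots,\tau$ that ignores $s_1,\dots,s_{n+1}$. One can collect $\mu$ at every second step, so $v_2\ge j\mu/2$. The optimal value of the query is therefore at most
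\[
v_1+\mu+v_2\le v_1+(1+2/j)v_2 .
\]

Let $\tilde p$ be the bias of the coin in the query, and let $B_q^n$ be the law of $n$ coins with bias $q$. Let $G$ be the set of sequences that are more likely under $B_{\tilde p}^n$ than under $B_p^n$. In steps $1,\dots,n$, the returned policy follows the rule attaining $v_1$ with probability $\frac12$, and otherwise plays $0$. From step $n+1$ on, it follows the rule attaining $v_2$ with probability
\[
\frac12+\frac1j+\frac16\Big(\one\{(c_2,\dots,c_{n+1})\in G\}-B^n_{\tilde p}(G)\Big)\in[0,1],
\]
and otherwise plays $0$. In the query this probability has mean $\frac12+\frac1j$. The policy has value at least $\frac12v_1+(\frac12+\frac1j)v_2$, so the planner is $\frac12$-approximate.

In the true FMDP the same probability has mean $\frac12+\frac1j-\frac16\TV(B^n_{\tilde p},B^n_p)$. Action $0$ earns nothing, and $j+1\ge\tau/2$. The expected reward of the episode is therefore at most
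\begin{equation}\label{eq:lowep}
\frac\tau2+2-\frac{\tau}{12}\TV\big(B^n_{\tilde p},B^n_p\big).
\end{equation}

\paragraph{Estimation error.} We first show that $\eta_n\coloneqq\TV(B^n_{p_0},B^n_{p_1})\ge\frac1{16}\sqrt{n/T}$ for $4\le n\le T$. Let $2i+1$ be the largest odd number not exceeding $n$, so that $n/4\le i\le T/2$. As a function of the bias $q\in[p_0,p_1]$, the probability that most of $2i+1$ coins show $1$ has derivative
\[
(2i+1)\binom{2i}{i}\big(q(1-q)\big)^i\ge\sqrt i\,(1-4\delta^2)^i\ge\frac{\sqrt n}4 .
\]
Here we used $\binom{2i}{i}\ge4^i/(2\sqrt i)$. Integrating over $[p_0,p_1]$ gives the claim.

The estimate $\tilde p$ is a function of private randomness and at most $T$ coins. Neither the actions nor the planner affect these coins. Since $\KL(p_1\|p_0)\le4\delta^2$, Pinsker's inequality shows that the laws of $\tilde p$ under $p_0$ and $p_1$ are within total variation $\frac12$. For every value of $\tilde p$, the triangle inequality gives
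\[
\TV(B^n_{\tilde p},B^n_{p_0})+\TV(B^n_{\tilde p},B^n_{p_1})\ge\eta_n .
\]
Integrating against the minimum of the two laws of $\tilde p$, we get
\[
\E_{p_0}\TV(B^n_{\tilde p},B^n_{p_0})+\E_{p_1}\TV(B^n_{\tilde p},B^n_{p_1})\ge\eta_n/2 .
\]

\paragraph{Conclusion.} Sum \eqref{eq:lowep} over the episodes with $\tau_k\ge8$, and average over the two values of $p$. The other episodes earn at most $\tau_k/2$ in expectation, and have $\tau_k^{3/2}=O(1)$. So there are universal constants $C_1,C_2>0$ such that, for one value of $p$,
\begin{equation}\label{eq:low2}
\E\,\Reg_T^{1/2}\ge\frac{C_1}{\sqrt T}\sum_{k=1}^K\tau_k^{3/2}-C_2K\ge\frac{C_1T}{\sqrt K}-C_2K .
\end{equation}
The last step uses convexity. The larger of the bounds \eqref{eq:low1} and \eqref{eq:low2} is at least their average with weights proportional to $4(C_2+1)$ and $1$. That average is $\Omega(K+T/\sqrt K)$, and $\max\{K,T/\sqrt K\}\ge T^{2/3}$. \qed

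\section{Proof of Corollary \ref{cor:cover}}\label{app:cover}

When the reward is known, take $\bar R=R$ and omit the reward rows. The proof of Theorem~\ref{thm:graph} then uses no factorization of $R$. With $w_i=H$ we have $Q=mH$ and $d\le mW^2A$, so the statistical term is $\tO(HmW\sqrt{AT})$.

Each query has independent agents and reward $R(x)+\sum_ib_i(s[i],a[i])$, with all $b_i\ge0$. It remains to give a $(1-1/e)$-approximate planner for such queries. We use independent rounding of a linear program, as in \citet{goemans1994}.

For each agent $i$ and step $t\le\tau$, take variables $\mu_{it}(s,a)\ge0$ on its own states and actions. Require $\sum_a\mu_{i1}(\cdot,a)$ to be the point mass at its current state, and require
\[
\sum_{a'}\mu_{i,t+1}(s',a')=\sum_{s,a}\mu_{it}(s,a)\,p_{(i,(s,a))}(s').
\]
Let $q_{ijt}$ be the mass that $\mu_{it}$ puts on pairs covering target $j$. Add variables $y_{jt}$ with $0\le y_{jt}\le\min\{1,\sum_iq_{ijt}\}$, and maximize
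\[
\sum_{j,t}c_jy_{jt}+\sum_{i,t}\langle b_i,\mu_{it}\rangle .
\]
The marginals of any joint policy are feasible, with $y_{jt}$ equal to the probability that target $j$ is covered at step $t$. So the optimum is at least $\sup_\pi V(\pi)$.

Take an optimal solution. At step $t$, let agent $i$ in state $s$ choose its action with probabilities proportional to $\mu_{it}(s,\cdot)$. The agents are independent and have marginals $\mu_{it}$, so they collect the bonus part of the objective exactly. Target $j$ is covered at step $t$ with probability
\[
1-\prod_i(1-q_{ijt})\ge1-e^{-y_{jt}}\ge(1-1/e)\,y_{jt}.
\]
Hence $\Delta_k=0$ for $\alpha=1-1/e$, and Theorem~\ref{thm:graph} gives the result. \qed

\end{document}
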